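# Supervised Clustering in the Anisotropic Gaussian Mixture Model with Dependent Observations: Instance Optimality of Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-component Gaussian mixture in dimension $p\ge n$ when the training noise has covariance $\Omega\otimes\Sigma$. Both the dependence $\Omega$ between observations and the covariance $\Sigma$ of the features are unknown. The law of the minimum norm interpolator depends on $\Omega$ only through an effective sample size. We compare interpolation with competitors that know this number, and that know the center and $\Sigma$ up to a rotation. For every center, every $\Sigma$ and every $2\le n\le p$, any error level below $1/2$ that a linear competitor guarantees with probability $1-\delta$ is guaranteed by interpolation with probability $1-4\delta$. Away from the interpolation threshold, and under growth conditions on the effective sample size, interpolation is also asymptotically optimal among all classifiers in two settings: when the center has a diffuse Gaussian prior, and when the test noise has an unknown level and may be correlated with the training contrasts. An example shows that some such restriction is needed. When the effective rank of $\Sigma$ is much larger than $n$ and the signal-to-noise ratio is bounded, correlations tending to zero already prevent a linear rule from guaranteeing any fixed improvement on interpolation.

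## 1. Introduction

Minsker, Ndaoud and Shen [16] showed that, in the anisotropic Gaussian mixture, the minimum norm interpolator can attain the minimax error exponent up to a constant. They also showed that it can withstand a low rank corruption of the training covariance. Their results leave open whether interpolation is the best thing to do at a given center and covariance.

With independent observations it often is not, since negative ridge penalties and other spectral corrections may do much better. We show that such gains rest on knowing how the observations are correlated. When this is unknown, no linear rule can guarantee a smaller error than interpolation, up to a factor 4 in the failure probability, whatever the spectrum and the position of the signal.

### 1.1. Statement of the problem

Let $2\le n\le p$ and fix labels $\eta\in\{-1,1\}^n$. We observe $\eta$ and the $n\times p$ matrix $Y$ with rows
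$$Y_i=\eta_i\theta+W_i,\qquad \mathbf E\,W_iW_j^\top=\Omega_{ij}\Sigma .$$
The $W_i$ are centered and jointly Gaussian, and $\Omega,\Sigma$ are positive definite. The Gaussian model of [16] is the case $\Omega=I$. A general $\Omega$ allows unequal variances, serial correlation and batch effects, including effects confounded with the labels.

The test point is $Y_*=\eta_*\theta+W_*$, where $\eta_*$ is an independent Rademacher variable. Except in Theorem 4.2, $W_*\sim\mathcal N(0,\Sigma)$ is independent of the training sample. The linear classifier $\operatorname{sign}\langle w,\cdot\rangle$ then has error
$$\mathcal R(w)=\Phi\big(-\langle w,\theta\rangle/\|\Sigma^{1/2}w\|\big),\qquad \mathcal R(0)=1/2 .$$
For an arbitrary classifier $\hat\eta$ we write $\operatorname{Err}(\hat\eta)=\mathbb P(\hat\eta\ne\eta_*)$. The interpolator is
$$\hat\theta_{\rm int}=\arg\min\{\|w\|:Yw=\eta\},\qquad \hat\eta_{\rm int}=\operatorname{sign}\langle\hat\theta_{\rm int},Y_*\rangle .$$

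If $\Omega$ were known, generalized least squares would estimate $\theta$ with covariance $\Sigma/N(\Omega)$, where
$$N(\Omega)=\eta^\top\Omega^{-1}\eta$$
is the *effective sample size*.

An *instance* is a triple $(\theta,\Sigma,N)$. A competitor may be randomized and may depend on the instance in any way. It is evaluated under the laws $\mathbb P_{U,\Omega}$ with parameters $(U\theta,U\Sigma U^\top,\Omega)$, where $U$ is orthogonal and $N(\Omega)=N$. Its error is computed with these parameters. Thus it knows every eigenvalue of $\Sigma$ and the signal energy in every eigenspace. For rotation equivariant methods the matrix $U$ plays no role.

### 1.2. Notation and definitions

Let $m=n-1$, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. The effective rank of a positive semidefinite matrix is $r(\Gamma)=\operatorname{Tr}\Gamma/\|\Gamma\|$, where $\|\Gamma\|$ is the spectral norm. Define $\kappa>0$, $\ell_j$ and $d$ by
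$$\ell_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad \sum_j\ell_j=m,\qquad d=\sum_j\ell_j^2 .$$
Since $m\ge\operatorname{Tr}\Sigma/(\lambda_1+\kappa)$, we have $\ell_1\le m/r(\Sigma)$. Put
$$a(v)=v^\top(\Sigma+\kappa I)^{-1}v,\qquad b(v)=v^\top\Sigma(\Sigma+\kappa I)^{-2}v,$$
$$\Lambda=b(\theta)+\frac dN,\qquad S=\sqrt{1-\frac dm}\;\frac{a(\theta)}{\sqrt\Lambda}.$$

In asymptotic statements $n\to\infty$, and all parameters may depend on $n$. There is no upper bound on $p$. Some results use the following conditions.

- **(A)** $d\le(1-c_0)m$ for a fixed $c_0>0$.
- **(B)** $\ell_1^2=o(N\Lambda)$.

Condition (A) keeps the problem away from the interpolation threshold. For $\Sigma=I$ it reads $m\le(1-c_0)p$. For large $n$ it holds under the assumption $k^*_\Sigma(0)\le n/2$ of [16]. It also holds if $\lambda_{\lceil(1+c)n\rceil}\ge c\lambda_{\lfloor(1-c)n\rfloor}$ for some fixed $c\in(0,1)$, which covers power laws. Indeed, in both cases $\ell_{k+1}$ is bounded away from 1 for some $k\le(1-c)n$, and $m-d\ge(1-\ell_{k+1})(m-k)$.

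Condition (B) holds, for example, if $d\to\infty$ or $r(\Sigma^2)\to\infty$. Constants $c,C$ may depend on the constants in the assumptions.

### 1.3. Related work

Benign overfitting [3] in mixtures with independent observations is analyzed in [5, 16, 21]. Tsigler, Chamon, Frei and Bartlett [21] treat negative ridge penalties, and they describe the interpolator through the projection of the origin on an affine span. This direction is the one-sample form of the maximal data piling direction of Ahn and Marron [1].

Much of the literature points away from interpolation. Chang, Ahn and Jung [7] obtain perfect classification from a negatively ridged rule. Ridge, nonlinear shrinkage and early stopping are optimized in [9], [15] and [4]. In the regression setting of Stark, Köstenberger and Dörnemann [19], interpolation is optimal among continuous spectral filters only without label noise, and only for one distribution of the signal over the spectrum.

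Dependence between samples in wide data sets is discussed by Efron [10]. Hornstein, Fan, Shedden and Zhou [12] estimate $\Omega$ under sparsity assumptions and then apply generalized least squares. The risks of ridge and ridgeless regression with dependent samples are studied in [2, 17]. We know of no earlier instance-wise optimality theorem for classification with unrestricted $\Omega$ and $\Sigma$.

Several of our tools are classical. The decomposition behind Proposition 2.1 is the canonical form of the growth curve model [13]. The isotropic loss factor below has a counterpart in adaptive filtering [18]. Averaging over rotations and translations is the Hunt–Stein idea [14]. The deterministic equivalents in Lemma 2 are of a known type [8], and we prove the version that we need.

### 1.4. Contribution

- For every instance and every $2\le n\le p$, interpolation reaches the same error level as any linear competitor, at the cost of a factor 4 in the failure probability (Theorem 3.1). No spectral or alignment condition is used.
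- Under (A), interpolation is asymptotically optimal among all classifiers for diffuse Gaussian centers, provided $N\to\infty$ and $N/n$ does not grow too fast (Theorem 4.1).
- Under (A) and $N\to\infty$, the same holds for every center if the test noise has an unknown level and may be correlated with the training contrasts (Theorem 4.2). If (B) also holds, the minimax error is $\Phi(-S)+o(1)$.
- Under (A), with $N=n$ and $S$ bounded, the first two results hold asymptotically over rank two perturbations of $\Omega=I$. Their entries may tend to zero when $r(\Sigma)/n\to\infty$ (Theorem 5.1).

## 2. The risk of interpolation under dependence

Throughout the paper, $Z$ is an $m\times p$ matrix with independent $\mathcal N(0,\Sigma)$ rows, and $P$ is the orthogonal projector onto $\ker Z$. The vector $\xi\sim\mathcal N(0,\Sigma)$ is independent of $Z$. We set
$$v=\theta+\xi/\sqrt N,\qquad x=Pv .$$

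**Proposition 2.1.** *For every $\Omega$ with $N(\Omega)=N$, the interpolator $\hat\theta_{\rm int}$ has the law of $x/\|x\|^2$.*

In the proof, $v$ is the generalized least squares estimator. This estimator cannot be computed without $\Omega$, but interpolation computes its projection $Pv$ exactly. In particular, the direction of $\hat\theta_{\rm int}$ has the same law as for $n$ independent observations with center $\sqrt{N/n}\,\theta$.

**Theorem 2.2.** *Assume (A), (B) and $N\to\infty$. Uniformly over $\Omega$ with $N(\Omega)=N$,*
$$\frac{\langle\hat\theta_{\rm int},\theta\rangle}{\|\Sigma^{1/2}\hat\theta_{\rm int}\|}=(1+o_P(1))S+o_P(1),\qquad \mathcal R(\hat\theta_{\rm int})=\Phi(-S)+o_P(1).$$

Conditioning on $\Omega$ extends this to random scales. For independent multivariate Student training noise with scale matrix $\Sigma$ and fixed degrees of freedom, $N/n\to1$ in probability. Cauchy training noise therefore gives the same limit as Gaussian training noise.

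## 3. Minimax clustering: linear classifiers

A *linear rule* is any measurable, possibly randomized, map from the training sample to a vector $\hat w\in\mathbb R^p$. Only the decision boundary is required to be linear.

**Theorem 3.1.** *For every $2\le n\le p$, every instance $(\theta,\Sigma,N)$, every linear rule $\hat w$ and every $t\in(0,1/2)$,*
$$\mathbb P\big(\mathcal R(\hat\theta_{\rm int})>t\big)\le4\sup_{U,\ N(\Omega)=N}\mathbb P_{U,\Omega}\big(\mathcal R(\hat w)>t\big).\tag{1}$$
*The left side does not depend on $(U,\Omega)$. Moreover, $\mathbf E\,\mathcal R(\hat\theta_{\rm int})\le8\sup\mathbf E_{U,\Omega}\,\mathcal R(\hat w)$, with the same supremum.*

The level $t$ is the same on both sides, so nothing is lost in the error exponent. The competitors include ridge with a data-driven penalty of either sign, principal component methods and nonlinear shrinkage.

The proof uses the test covariance only to define a convex cone. It therefore also applies when the training and test covariances differ and are rotated together, as in the corruption model of [16].

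Theorems 2.2 and 3.1 identify the optimal error.

**Corollary 3.2.** *Assume (A), (B) and $N\to\infty$, and fix $\delta\in(0,1/4)$. The infimum of the error levels that a linear rule can guarantee with probability $1-\delta$, for all $U$ and all $\Omega$ with $N(\Omega)=N$, is $\Phi(-S)+o(1)$. Interpolation attains it up to $o(1)$.*

Thus $\kappa$, usually viewed as the implicit regularization of one algorithm, also describes a limit on every linear rule. The standard alternatives are far from this limit.

**Proposition 3.3.** *Fix $n,p$ and an instance. There is a sequence of matrices $\Omega$ with $N(\Omega)=N$ along which the expected error of each of the following rules tends to $1/2$:*

1. *ridge with any fixed positive penalty;*
2. *the LDA rule $\Sigma^{-1}Y^\top\eta$ with known $\Sigma$;*
3. *any rule $\sum_ic_i\eta_iY_i$ with data-dependent coefficients $c_i\ge0$, not all zero.*

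The last family contains averaging and the hard margin SVM. Hence the equivalence between SVM and interpolation proved in [16] can fail completely under dependence.

## 4. Minimax clustering: arbitrary classifiers

We first take a random center $\theta\sim\mathcal N(0,D)$, in the spirit of the random effects model of [9]. The error $\operatorname{Err}$ now includes the average over $\theta$. The competitor knows $(D,\Sigma)$ up to a joint rotation, and these matrices need not commute. The condition $D\preceq\tau\Sigma$ with small $\tau$ says that no fixed direction carries much signal.

**Theorem 4.1.** *Assume (A), $D\preceq\tau\Sigma$ and $(\tau+1/N)(1+N/n)^2\to0$. For every fixed $\delta>0$ and every sequence of classifiers $\hat\eta$,*
$$\sup_{U,\ N\le N(\Omega)\le(1+\delta)N}\big\{\operatorname{Err}_{U,\Omega}(\hat\eta)-\operatorname{Err}_{U,\Omega}(\hat\eta_{\rm int})\big\}\ge-o(1).$$

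When $N\asymp n$, the last assumption is simply $\tau\to0$.

For an example, let $\Sigma=I$, $p\ge(1+c)n$, $N\asymp n$ and $D=(\Delta^2/p)I$ with $\Delta^2=o(p)$. The optimal error is then $\Phi(-S)+o(1)$, where
$$S^2=\Big(1-\frac mp\Big)\frac{\Delta^4}{\Delta^2+p/N}.$$
With $\Omega$ known, the rule $\operatorname{sign}\langle v,\cdot\rangle$ attains the same expression without the factor $1-m/p$. The loss of interpolation as $n$ approaches $p$ therefore cannot be avoided when $\Omega$ is unknown.

We next return to an arbitrary fixed $\theta$ and let the dependence reach the test point:
$$W_*=\sum_{i=1}^n\gamma_iW_i+\sigma W',\qquad \gamma^\top\eta=0.\tag{2}$$
Here $W'\sim\mathcal N(0,\Sigma)$ is independent of everything else, and $\gamma,\sigma$ are unknown. The constraint on $\gamma$ means that $W_*$ is uncorrelated with the generalized least squares estimator. The first term of (2) equals $Y^\top\gamma$, which is orthogonal to $\hat\theta_{\rm int}$. So interpolation removes it without knowing $\gamma$.

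**Theorem 4.2.** *In model (2), assume (A) and $N\to\infty$, and fix $\delta\in(0,1/2)$. Let the suprema run over all $U$, all $\Omega$ with $N(\Omega)=N$, all $\gamma\perp\eta$ and all $\sigma\in[1-\delta,1]$. For every sequence of centers and classifiers,*
$$\sup\big\{\operatorname{Err}(\hat\eta)-\operatorname{Err}(\hat\eta_{\rm int})\big\}\ge-o(1).$$
*If (B) also holds, then both $\inf_{\hat\eta}\sup\operatorname{Err}(\hat\eta)$ and $\sup\operatorname{Err}(\hat\eta_{\rm int})$ equal $\Phi(-S)+o(1)$.*

One combination remains: all classifiers, an arbitrary fixed center, and independent $\mathcal N(0,\Sigma)$ test noise. Optimality is false there, as Proposition 5.2(c) shows.

## 5. Application to robust supervised clustering

The suprema above contain matrices far from the identity. The next result shows that small correlations can be enough.

**Theorem 5.1.** *Let $N=n$, and assume (A) and $S=O(1)$. Let $\rho$ be any sequence with $\rho/\min\{1,\sqrt{n/r(\Sigma)}\}\to\infty$. Restrict the suprema to matrices that also satisfy*
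$$\operatorname{rank}(\Omega-I)\le2,\qquad \max_{i,j}|(\Omega-I)_{ij}|\le\rho+1/n .$$
*Then (1) remains true with $o(1)$ added to its right side, uniformly in $t$ and $\hat w$. Theorem 4.1 also remains true under its own assumptions, with $S$ computed from the prior means of $a(\theta)$ and $b(\theta)$.*

One may always let $\rho$ grow arbitrarily slowly. If $r(\Sigma)/n\to\infty$, one may take $\rho\to0$. The perturbations in the proof are aligned with the labels, and they need not be small in spectral norm.

**Proposition 5.2.** *Fix $u>0$. Let $N=n$, $\Sigma=\operatorname{diag}(1,n^{-3}I_{n^5})$ and $\theta=u(e_1+e_2)$. Then (A) holds and $S\to2u$. Moreover:*

*(a) the error of interpolation tends to $\Phi(-2u)$;*

*(b) when $\Omega=I$, a rotation equivariant linear rule has error tending to zero;*

*(c) a nonlinear classifier has error tending to zero, uniformly over $U$ and over $\Omega$ with $N(\Omega)=n$.*

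For small $u$, interpolation is close to random guessing here, while a linear rule is consistent under exact independence. By Theorem 5.1, correlations of order $n^{-1/2}\log n$ remove this advantage. They force every linear rule to have error at least $\Phi(-2u)-o(1)$ with probability at least $1/4-o(1)$.

## Appendix A. Proofs for the risk of interpolation

Replacing $(\theta,\Sigma)$ by $(c\theta,c^2\Sigma)$ changes neither the problem nor $a(\theta),b(\theta),d$. Whenever Lemma 2 is used, we scale so that $\kappa=1$.

### A.1. Proof of Proposition 2.1

Let $q=\Omega^{-1}\eta/N$. Choose an $n\times m$ matrix $Q$ with $Q^\top\eta=0$ and $Q^\top\Omega Q=I$. Then
$$q^\top\eta=1,\qquad q^\top\Omega q=1/N,\qquad Q^\top\Omega q=0 .$$
Hence $(Y^\top q,Q^\top Y)$ has the law of $(v,Z)$, and we identify the two pairs.

The matrix $(q,Q)$ is invertible. So $Yw=\eta$ is equivalent to $\langle v,w\rangle=1$ and $Zw=0$. Since $p>m$, we have $Pv\ne0$ almost surely, and the shortest solution is $Pv/\|Pv\|^2$. ∎

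### A.2. Proof of Theorem 2.2

In an eigenbasis of $\Sigma$, we have $b(v)=\|f+\operatorname{diag}(\ell_j)g/\sqrt N\|^2$, where $g$ is standard normal and $f$ is deterministic with $\|f\|^2=b(\theta)$. This variable has mean $\Lambda$ and variance at most $4\ell_1^2\Lambda/N$. By (B), $b(v)=(1+o_P(1))\Lambda$. Lemma 2(iii), applied conditionally on $v$, gives
$$\|\Sigma^{1/2}x\|^2=(1+o_P(1))\,\Lambda/(1-d/m).$$

Since $b(\theta)\le a(\theta)$, parts (ii) and (iii) of the same lemma give
$$\langle x,\theta\rangle=\|P\theta\|^2+\langle P\theta,\xi\rangle/\sqrt N=(1+o_P(1))a(\theta)+O_P\big(\sqrt{b(\theta)/N}\big).$$
Divide the two estimates and use $b(\theta)\le\Lambda$. ∎

## Appendix B. Proofs of minimax clustering

### B.1. A least favorable family

Let the columns of the $n\times m$ matrix $H$ form an orthonormal basis of $\eta^\perp$. For $\beta\in\mathbb R^m$ put
$$\Omega_\beta=\eta\eta^\top/N+(H+\eta\beta^\top)(H+\eta\beta^\top)^\top .$$
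This equals $LL^\top$ for the invertible matrix $L=(\eta/\sqrt N,\ H+\eta\beta^\top)$. Since $L^{-1}\eta=\sqrt N e_1$, we have $N(\Omega_\beta)=N$.

A sample with parameters $(\theta,\Sigma,\Omega_\beta)$ is
$$Y=\eta(v+Z^\top\beta)^\top+HZ,\tag{3}$$
and its interpolator is $x/\|x\|^2$. Under $\mathbb P_{U,\Omega_\beta}$ the sample is $YU^\top$.

We draw $U$ from Haar measure and $\beta$ from $\mathcal N(0,(K/m)I)$, independently of each other and of everything else. Define
$$\alpha=(ZZ^\top)^{-1}Zv,\qquad Y^\circ=\eta(x+Z^\top\beta)^\top+HZ,\qquad \varepsilon_K=\mathbf E\min\{1,\sqrt{m/K}\,\|\alpha\|\}.$$

**Lemma 1.** *Consider the joint law of $Y$ and any variables that, together with $(v,Z)$, are independent of $\beta$. Replacing $Y$ by $Y^\circ$ changes this law by at most $\varepsilon_K$ in total variation. For a fixed instance, $\varepsilon_K\to0$ as $K\to\infty$.*

*Proof.* Since $v=x+Z^\top\alpha$, the matrix $Y$ is obtained from $Y^\circ$ by replacing $\beta$ with $\beta+\alpha$. Conditionally on the other variables, these two normal vectors are within $\sqrt{m/K}\,\|\alpha\|$ in total variation. The last claim follows by dominated convergence. ∎

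The same proof applies when $\theta$ and $N$ are random and independent of $\beta$. We also use a standard fact: for fixed vectors $z_1,\dots,z_k$, the law of $(Uz_1,\dots,Uz_k)$ depends only on their Gram matrix.

### B.2. Proof of Theorem 3.1

The set
$$\mathcal K=\{w:\mathcal R(w)\le t\}=\{w\ne0:\langle w,\theta\rangle\ge\Phi^{-1}(1-t)\|\Sigma^{1/2}w\|\}$$
lies in $\{\langle w,\theta\rangle>0\}$. It is closed under addition and under multiplication by positive scalars. Let
$$w=U^\top\hat w(Y^\circ U^\top),\qquad s=\langle w,x\rangle/\|x\|^2 .$$

**Step 1: removing the component orthogonal to $x$.** Let $J=2xx^\top/\|x\|^2-I$. This symmetric orthogonal matrix satisfies $Jx=x$ and $ZJ=-Z$.

Consider the substitution $(Z,U)\mapsto(-Z,UJ)$, keeping $v$, $\beta$ and the randomization of the rule fixed. It preserves the joint law and leaves $x$ unchanged. It sends $Y^\circ$ to $Y^\circ J$, so it also leaves $Y^\circ U^\top$ unchanged. It therefore sends $w$ to $Jw$.

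Thus $w$ and $Jw$ have the same law. Since $w+Jw=2sx$,
$$\mathbb P(sx\notin\mathcal K)\le2\,\mathbb P(w\notin\mathcal K).\tag{4}$$

**Step 2: the sign of $s$.** The variable $s$ is a randomized function of $(Ux,ZU^\top,\beta)$. Because $Zx=0$, the law of this triple given $(Z,x)$ depends only on $(Z,\|x\|)$. So $s$ and $x$ are conditionally independent given $(Z,\|x\|)$.

Given $Z$, use an orthonormal basis of $\ker Z$ that diagonalizes $P\Sigma P$. The coordinates $x_j$ are independent normal variables whose means $\theta_j$ are the coordinates of $P\theta$. Given also all the $|x_j|$, the terms $x_j\theta_j$ are independent. Each is at least as likely to equal $|x_j\theta_j|$ as $-|x_j\theta_j|$. Their sum therefore stochastically dominates a symmetric variable, and
$$\mathbb P\big(\langle x,\theta\rangle\ge0\mid Z,\|x\|\big)\ge1/2 .$$
It follows that
$$\mathbb P(s\le0)\le2\,\mathbb P(s\le0,\langle x,\theta\rangle\ge0)\le2\,\mathbb P(s\le0,\ sx\notin\mathcal K).$$

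On $\{s>0\}$, the events $x\notin\mathcal K$ and $sx\notin\mathcal K$ coincide. Hence $\mathbb P(x\notin\mathcal K)\le2\,\mathbb P(sx\notin\mathcal K)$. Together with (4) and Lemma 1, this gives
$$\mathbb P\big(\mathcal R(\hat\theta_{\rm int})>t\big)\le4\int\mathbb P_{U,\Omega_\beta}\big(\mathcal R(\hat w)>t\big)\,d\pi_K(U,\beta)+4\varepsilon_K,\tag{5}$$
where $\pi_K$ is the law of $(U,\beta)$.

Letting $K\to\infty$ proves (1). For the expectation bound, first integrate (5) over $t\in(0,1/2)$ and use $\mathcal R\le2\min(\mathcal R,1/2)$. ∎

### B.3. Proof of Proposition 3.3

Take $\beta=ke_1$ in (3) and let $k\to\infty$. Then $\eta_iY_i/k\to Z_1$ for every $i$, where $Z_1$ is the first row of $Z$. Up to positive factors, the rules in items 2 and 3 converge to $\Sigma^{-1}Z_1$ and $Z_1$.

For ridge, put $\bar x=v+kZ_1$. Then $Y^\top\eta=n\bar x$ and $Y^\top Y=n\bar x\bar x^\top+Z^\top Z$. By the Sherman–Morrison formula, $(Y^\top Y+\lambda I)^{-1}Y^\top\eta$ is a positive multiple of $(Z^\top Z+\lambda I)^{-1}\bar x$. Its direction converges to that of $(Z^\top Z+\lambda I)^{-1}Z_1$.

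Each limit is nonzero almost surely and odd in $Z$. Since $\mathcal R(w)+\mathcal R(-w)=1$, bounded convergence finishes the proof. ∎

### B.4. Proof of Theorem 4.1

Fix $\epsilon\in(0,1/2)$ with $(1-\epsilon)^{-2}\le1+\delta$. Draw $\sigma$ uniformly from $[1-\epsilon,1]$, and use the construction of Section B.1 with effective sample size $N/\sigma^2$. Thus
$$x=P\theta+\sigma P\xi/\sqrt N .$$
Choose $K$, depending on $n$, so that $\varepsilon_K\to0$. It suffices to show that the average difference of the errors is at least $-C\epsilon-o(1)$.

Let $y=\eta_*\theta+W_*$ be the test point before rotation. By Lemma 1 we may give the classifier $(Y^\circ U^\top,Uy)$. The Gram matrix of $x$, $y$ and the rows of $Z$ is determined by
$$\big(Z,\ y,\ \langle x,y\rangle,\ \|x\|^2\big).\tag{6}$$
So the decision is a randomized function of (6). Interpolation returns $\operatorname{sign}\langle x,y\rangle$.

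Put $\Gamma=P\Sigma P$. By Lemma 2(i), $r(\Gamma)\ge cn$ with probability tending to one. It is enough to prove the bound conditionally on $Z$, along every sequence of values with this property.

Let $Q=(\tau+1/N)^{-1/2}$. For large $n$ we have $\tau\le1\le Q$, and the assumptions give
$$\frac{N}{Q\,r(\Gamma)}=\frac{(N\tau+1)Q}{r(\Gamma)}\to0.\tag{7}$$
Passing to subsequences, we may treat two cases separately.

**Case 1: $N\operatorname{Tr}(PD)>Q\operatorname{Tr}\Gamma$.** Given $\sigma$, the variable $\eta_*\langle x,y\rangle$ has mean $\operatorname{Tr}(PD)$. By Isserlis' formula, its variance is at most
$$2\operatorname{Tr}\big[(PDP+\Gamma/N)(PDP+\Gamma)\big]\le8\|\Gamma\|\operatorname{Tr}(PD).$$
Chebyshev's inequality bounds the error of interpolation by $8N/(Q\,r(\Gamma))$. This tends to zero, which proves the claim in this case.

**Case 2: $A:=N\operatorname{Tr}(PD)\le Q\operatorname{Tr}\Gamma$.** Apply Lemma 3 with
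$$\mathcal X=(\theta,\eta_*,y),\qquad f=\sqrt N P\theta,\qquad h=Py,\qquad \zeta=P\xi .$$
Its assumptions follow from (7), because $\mathbf E\|f\|^2=A$ and
$$\operatorname{Var}\|f\|^2=2N^2\operatorname{Tr}\big[(PDP)^2\big]\le2N\tau\|\Gamma\|A\le\frac{2N\tau Q}{r(\Gamma)}(\operatorname{Tr}\Gamma)^2 .$$
At a cost of $C\epsilon+o(1)$ in both errors, we may therefore replace the last entry of (6) by independent noise, and the third entry by
$$T=\langle Py,\theta+\xi/\sqrt N\rangle .$$

Let $B=D+\Sigma$. The vector $y\sim\mathcal N(0,B)$ is independent of $\eta_*$. By Gaussian conditioning, $T$ given $(y,\eta_*)$ is $\mathcal N(\eta_*M,V^2)$, where
$$M=y^\top PDB^{-1}y,\qquad V^2=y^\top P(D-DB^{-1}D+\Sigma/N)Py .$$
The Bayes error is thus $\mathbf E\,\Phi(-|M|/V)$, while $\operatorname{sign}T$ has error $\mathbf E\,\Phi(-M/V)$.

We have $\mathbf EM=\operatorname{Tr}(PD)\ge0$. Since $D\preceq\frac{\tau}{1+\tau}B$, we also have $DB^{-1}D\preceq\tau(D-DB^{-1}D)$. Therefore
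$$\operatorname{Var}M\le2\|B^{1/2}PDB^{-1/2}\|_F^2=2\operatorname{Tr}(PBP\,DB^{-1}D)\le2\tau\,\mathbf EV^2 .$$
By Lemma 4, the two errors differ by $o(1)$. Finally, let $\epsilon\to0$. ∎

### B.5. Proof of Theorem 4.2

Use the construction of Section B.1 with $N$ fixed. Draw $\sigma$ uniformly from $[1-\epsilon,1]$, where $0<\epsilon\le\delta$. Let $\gamma=H\beta'$, with $\beta'$ an independent copy of $\beta$.

Before rotation, the test point is $y+Z^\top\beta'$, where $y=\eta_*\theta+\sigma W'$. The difference $y-Py$ lies in the row space of $Z$. The proof of Lemma 1, applied to $(\beta,\beta')$, therefore lets us replace $Y$ by $Y^\circ$ and $y$ by $Py$. The cost is $o(1)$ if $K$ grows fast enough.

The decision is then a randomized function of
$$\big(Z,\ x,\ \langle x,y\rangle,\ \|Py\|^2\big).$$
Condition on $Z$ as in Section B.4.

Suppose first that $\|P\theta\|^2>\operatorname{Tr}\Gamma$. Given $\sigma$, the variable $\eta_*\langle x,y\rangle$ has mean $\|P\theta\|^2$. For $N\ge1$ its variance is
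$$(\sigma^2+1/N)\,\theta^\top\Gamma\theta+\sigma^2\operatorname{Tr}(\Gamma^2)/N\le3\|\Gamma\|\,\|P\theta\|^2 .$$
Interpolation then has error at most $3/r(\Gamma)\to0$.

Otherwise, apply Lemma 3 with
$$\mathcal X=(x,\eta_*),\qquad f=\eta_*P\theta,\qquad h=x,\qquad \zeta=PW' .$$
At a cost of $C\epsilon+o(1)$, the observation reduces to $x$ and a variable with conditional law $\mathcal N(\eta_*M,V^2)$. Here $M=\langle x,\theta\rangle$ and $V^2=x^\top\Sigma x$. We have $\mathbf EM\ge0$ and
$$\operatorname{Var}M=\theta^\top\Gamma\theta/N\le\mathbf EV^2/N .$$
Lemma 4, followed by $\epsilon\to0$, proves the first claim.

Under (B), Theorem 2.2 gives $\operatorname{Err}(\hat\eta_{\rm int})=\Phi(-S/\sigma)+o(1)$ uniformly over the class. This proves the upper bound. The first claim, applied with any $\delta'\le\delta$, gives the lower bound
$$\Phi\big(-S/(1-\delta')\big)-o(1)\ge\Phi(-S)-C\delta'-o(1).$$
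Let $\delta'\to0$. ∎

### B.6. Proof of Theorem 5.1

Put $q=\min\{1,n/r(\Sigma)\}$, so that $\ell_1\le q$. We have $b(\theta)\le\ell_1a(\theta)$ and $d/n\le\ell_1$. Condition (A) and $S=O(1)$ give $a(\theta)\le C\sqrt\Lambda$. Hence $\Lambda\le q(C\sqrt\Lambda+1)$, which implies $\Lambda=O(q)$. The same holds with prior means in place of $a(\theta)$ and $b(\theta)$.

In both Sections B.2 and B.4 we have $\mathbf E\,b(v)\le\Lambda$. Lemma 2(iv) thus gives $m\|\alpha\|^2=O_P(q)$. Take $K=q\omega$ with $\omega=(\rho/\sqrt q)^{1/2}\to\infty$. Then $\varepsilon_K\to0$.

Write $N'\ge n$ for the effective sample size used in the construction. Then
$$\Omega_\beta-I=\big(1/N'-1/n+\|\beta\|^2\big)\eta\eta^\top+H\beta\eta^\top+\eta\beta^\top H^\top .$$
This matrix has rank at most two. With probability tending to one, $\|\beta\|\le2\sqrt K$. For large $n$ its entries are then bounded by
$$1/n+\|\beta\|^2+2\|\beta\|\le1/n+8\sqrt q\,\omega\le1/n+\rho .$$
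So the priors in (5) and in Section B.4 give mass $1-o(1)$ to the restricted class. ∎

### B.7. Proof of Proposition 5.2

Here we do not rescale $\kappa$. Since $r(\Sigma)=n^2+1$, we have $\ell_1\to0$. Thus (A) holds, $d/m\to0$ and $\kappa\to\infty$. Moreover,
$$a(\theta)\sim2u^2/\kappa,\qquad b(\theta)\sim u^2/\kappa^2,\qquad d\le2/\kappa^2,$$
so $S\to2u$.

**(a)** With probability tending to one, $ZZ^\top\succeq(n^2/2)I$, by the standard bound on the least singular value of a Gaussian matrix. Hence $\|(I-P)e_j\|^2=O_P(1/n)$ for $j=1,2$. It follows that $x_1$ and $x_2$ both equal $u+o_P(1)$. Also $\|x\|^2=O_P(n)$. Thus $\langle x,\theta\rangle\to2u^2$ and $x^\top\Sigma x\to u^2$ in probability.

**(b)** Let $\bar x$ and $\hat\Sigma$ be the mean and the unbiased sample covariance of the vectors $\eta_iY_i$. They are independent, and
$$\operatorname{Cov}(\hat\Sigma\bar x\mid\bar x)\preceq(2/m)(\bar x^\top\Sigma\bar x)\,\Sigma .$$
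We have $\bar x^\top\Sigma\bar x=O_P(1)$ and $\operatorname{Tr}\Sigma^2\le2$. So the rule $\hat w=(I-\hat\Sigma)\bar x$ satisfies
$$\hat w=u(1-n^{-3})e_2+\zeta,\qquad \|\Sigma^{1/2}\zeta\|+|\langle\zeta,\theta\rangle|=o_P(1).$$
Its error tends to zero.

**(c)** The vector $x=\hat\theta_{\rm int}/\|\hat\theta_{\rm int}\|^2$ is observable. Let $y_1$ be the first coordinate of $Y_*$. The estimates in (a) give
$$\langle x,Y_*\rangle=uy_1+\eta_*u^2+o_P(1),\qquad \|Y_*\|^2=y_1^2+u^2+n^2+o_P(1).$$
Return the sign $s\in\{-1,1\}$ that minimizes
$$\Big|\big(\langle x,Y_*\rangle-su^2\big)^2-u^2\big(\|Y_*\|^2-u^2-n^2\big)\Big| .$$
For $s=\eta_*$ this is $o_P(1)$. For $s=-\eta_*$ it is $4u^3|\eta_*y_1+u|+o_P(1)$, whose limit law has no atom at zero. The rule is rotation invariant, and by Proposition 2.1 its error does not depend on $\Omega$. ∎

## Appendix C. Auxiliary results (Probability)

Let $G\in\mathbb R^{m\times p}$, $g\in\mathbb R^p$ and $h\in\mathbb R^m$ have independent standard normal entries. We use three published results.

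- **Escape through a mesh [11].** Let $\mathcal T$ be a closed subset of the unit sphere with $\mathbf E\sup_{z\in\mathcal T}\langle g,z\rangle\le(1-c)\sqrt m$, for a fixed $c>0$. Then $\ker G\cap\mathcal T=\emptyset$ with probability tending to one as $m\to\infty$.
- **Convex Gaussian min-max theorem [20].** Let $\mathcal U,\mathcal V$ be compact convex sets, and let $\psi$ be continuous and concave. Define
$$\Psi=\max_{z\in\mathcal U}\min_{q\in\mathcal V}\{q^\top Gz+\psi(z)\},\qquad \Psi'=\max_{z\in\mathcal U}\min_{q\in\mathcal V}\{\|q\|\langle g,z\rangle+\|z\|\langle h,q\rangle+\psi(z)\}.$$
Then $\mathbb P(|\Psi-c|>t)\le2\,\mathbb P(|\Psi'-c|\ge t)$ for all real $c$ and all $t>0$.
- **Small ball inequality [6].** If $F\ge0$ is a nonzero quadratic polynomial in a standard Gaussian vector, then $\mathbb P(F\le t\,\mathbf EF)\le C\sqrt t$, with $C$ absolute.

**Lemma 2.** *Assume (A) and $\kappa=1$, and let $\Gamma=P\Sigma P$. The following hold for every deterministic sequence of vectors $v\ne0$, and hence also for random vectors independent of $Z$.*

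*(i) $\operatorname{Tr}\Gamma\ge c_0m/2$, and $\|\Gamma\|\le8/c_0$ with probability tending to one.*

*(ii) $\|Pv\|^2=a(v)+o_P(b(v))$.*

*(iii) $v^\top\Gamma v=(1+o_P(1))\,b(v)/(1-d/m)$.*

*(iv) $m\|(ZZ^\top)^{-1}Zv\|^2=O_P(b(v))$.*

*Proof.* Write $Z=G\Sigma^{1/2}$, and scale $v$ so that $b(v)=1$.

**(i)** We have $\sum_{j>m}\ell_j=\sum_{j\le m}(1-\ell_j)$. These two sums add up to at least $\sum_j\ell_j(1-\ell_j)=m-d$. Ky Fan's inequality then gives
$$\operatorname{Tr}\Gamma\ge\sum_{j>m}\lambda_j\ge\sum_{j>m}\ell_j\ge c_0m/2 .$$

Let $\mathcal T=\{z:\|z\|=1,\ z^\top\Sigma^{-1}z\le c_0/8\}$. On this set, $z^\top(I+2\Sigma^{-1})z\le1+c_0/4$. If $\mathcal T$ is nonempty, the Cauchy–Schwarz inequality gives
$$\Big(\mathbf E\sup_{\mathcal T}\langle g,z\rangle\Big)^2\le(1+c_0/4)\sum_j\frac{\ell_j}{2-\ell_j}\le(1+c_0/4)\Big(m-\frac{m-d}2\Big)\le(1-c_0/4)m .$$
So $\ker G$ misses $\mathcal T$ with probability tending to one. On that event $\|\Gamma\|\le8/c_0$.

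**(ii)** Start from
$$\|Pv\|^2=\max\{2\langle v,z\rangle-\|z\|^2:G\Sigma^{1/2}z=0\}.$$
Only the ball $\|z\|\le2\|v\|$ matters, since the objective is negative outside it. Apply the min-max theorem in the variable $\Sigma^{1/2}z$, with $\mathcal V$ a centered ball, and let its radius tend to infinity. It then suffices to prove (ii) for
$$F'=\max\big\{2\langle v,z\rangle-\|z\|^2:\ \langle g,\Sigma^{1/2}z\rangle\ge\|h\|\,\|\Sigma^{1/2}z\|\big\}.$$

Fix $\epsilon>0$ and put
$$\mu^2=\frac{1+\epsilon}{m-d},\qquad z_*=(\Sigma+I)^{-1}(v+\mu\Sigma^{1/2}g).$$
Computing means gives
$$\|\Sigma^{1/2}z_*\|^2=\mu^2m-\epsilon+o_P(1),\qquad \mu\langle g,\Sigma^{1/2}z_*\rangle=\mu^2m+o_P(1),$$
$$\|z_*\|^2=a(v)+\epsilon+o_P(1),\qquad \langle v,z_*\rangle=a(v)+o_P(1).$$
The remainders are $o_P(1)$ because the terms linear in $g$ have variance $O(\mu^2)$ and the quadratic terms have variance $O(\mu^4m)$. Also $\mu^2\|h\|^2=\mu^2m+o_P(1)$.

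Hence, with probability tending to one, $\|\Sigma^{1/2}z_*\|\le\mu\|h\|$ and
$$\mu\|h\|\,\|\Sigma^{1/2}z_*\|\le\tfrac12\big(\mu^2\|h\|^2+\|\Sigma^{1/2}z_*\|^2\big)\le\mu\langle g,\Sigma^{1/2}z_*\rangle .$$
On this event $z_*$ is feasible, so $F'\ge a(v)-\epsilon+o_P(1)$.

For the reverse bound, write $v=z_*+\Sigma z_*-\mu\Sigma^{1/2}g$. On the same event, every feasible $z$ satisfies
$$\langle v,z\rangle\le\langle z_*,z\rangle+\big(\|\Sigma^{1/2}z_*\|-\mu\|h\|\big)\|\Sigma^{1/2}z\|\le\langle z_*,z\rangle .$$
Thus $F'\le\|z_*\|^2=a(v)+\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, (ii) follows.

**(iii)** Fix a small $\epsilon>0$. Put $\omega=1+\epsilon$ and
$$t=\omega-\frac{m}{\operatorname{Tr}\Sigma(I+\omega\Sigma)^{-1}}.$$
The trace equals $\sum_j\ell_j/(1+\epsilon\ell_j)=m-\epsilon d+O(\epsilon^2m)$. Hence $t=\epsilon(1-d/m)+O(\epsilon^2)>0$. Define
$$F_t=\max_{z\in\ker Z}\{2\langle v,z\rangle-z^\top(I+t\Sigma)z\}=(Pv)^\top(I+t\Gamma)^{-1}Pv .$$

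By a change of variables, $F_t$ is the squared projection in (ii) for the vector $(I+t\Sigma)^{-1/2}v$ and the covariance $(\omega-t)\Sigma(I+t\Sigma)^{-1}$. This covariance again has $\kappa=1$. Its weights are
$$\frac{(\omega-t)\lambda_j}{1+\omega\lambda_j}=(1+O(\epsilon))\,\ell_j,$$
so it satisfies (A) with $c_0/2$. Part (ii) gives $F_t=v^\top(I+\omega\Sigma)^{-1}v+o_P(1)$. Therefore
$$F_0-F_t=\epsilon+O(\epsilon^2)+o_P(1).$$
On the event in (i) we also have $F_0-F_t=t(1+O(t))\,v^\top\Gamma v$. Compare the two expressions, let $n\to\infty$, and then let $\epsilon\to0$.

**(iv)** Let $\alpha=(ZZ^\top)^{-1}Zv$. Its direction is uniform, because the law of $Z$ is invariant under left multiplication by orthogonal matrices. So $\|\alpha\|=O_P(\sqrt m\,|\alpha_m|)$.

Let $P'$ project onto the kernel of the first $m-1$ rows of $Z$. Then
$$\alpha_m=\langle P'v,Z_m\rangle/\|P'Z_m\|^2 .$$
Given $P'$, the denominator has mean at least $c_0m/2$, as in (i). By the small ball inequality, its inverse is $O_P(1/m)$.

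The value $\kappa'$ corresponding to $m-1$ rows satisfies
$$1=\sum_j\frac{(\kappa'-1)\lambda_j}{(\lambda_j+1)(\lambda_j+\kappa')}\ge\frac{\kappa'-1}{\kappa'}\,c_0m,$$
so $\kappa'\to1$. Part (iii) therefore applies to $P'$ and gives $\|\Sigma^{1/2}P'v\|=O_P(1)$. Since $Z_m$ is independent of $P'$, the numerator is $O_P(1)$. Thus $\alpha_m=O_P(1/m)$. ∎

The next lemma shows that a slight uncertainty about the noise level makes a norm uninformative.

**Lemma 3.** *Let $\Gamma$ be deterministic with $r(\Gamma)\to\infty$. Let $f,h$ be vector-valued functions of a random element $\mathcal X$, with $h^\top\Gamma h>0$ almost surely. Suppose that $\|f\|^2=A+o_P(\operatorname{Tr}\Gamma)$ for a deterministic $A=o(r(\Gamma)\operatorname{Tr}\Gamma)$. Fix $\epsilon\in(0,1/2)$. Let $\zeta\sim\mathcal N(0,\Gamma)$ and $\sigma\sim\operatorname{Unif}[1-\epsilon,1]$, with $\mathcal X,\zeta,\sigma$ independent. Then the laws of*
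$$\big(\mathcal X,\ \langle h,f+\sigma\zeta\rangle,\ \|f+\sigma\zeta\|^2\big)\quad\text{and}\quad\big(\mathcal X,\ \langle h,f+\zeta\rangle,\ A+\sigma^2\operatorname{Tr}\Gamma\big)$$
*are within $C\epsilon+o(1)$ in total variation.*

*Proof.* Write $\zeta=gk+\zeta'$, where
$$g=\langle h,\zeta\rangle/\sqrt{h^\top\Gamma h},\qquad k=\Gamma h/\sqrt{h^\top\Gamma h}.$$
Given $\mathcal X$, the scalar $g$ is standard normal and independent of $\zeta'$. Also $\langle h,\zeta'\rangle=0$ and $\|k\|^2\le\|\Gamma\|$.

The laws $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,1)$ are within $C\epsilon$ in total variation. At this cost we may replace $f+\sigma\zeta$ by $f+gk+\sigma\zeta'$. The inner product of the new vector with $h$ is $\langle h,f+\zeta\rangle$, which does not involve $\sigma$.

We have $\|\zeta'\|^2=(1+o_P(1))\operatorname{Tr}\Gamma$. The terms $g\langle f,k\rangle$, $g^2\|k\|^2$ and $\langle f+gk,\zeta'\rangle$ are all
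$$O_P\big(\|f\|\,\|\Gamma\|^{1/2}+\|\Gamma\|\big)=o_P(\operatorname{Tr}\Gamma).$$
Consequently,
$$\big(\|f+gk+\sigma\zeta'\|^2-A\big)/\operatorname{Tr}\Gamma=q_0+q_1\sigma+q_2\sigma^2,$$
where $(q_0,q_1,q_2)$ is a function of $(\mathcal X,\zeta)$ that tends to $(0,0,1)$ in probability.

For deterministic coefficients near $(0,0,1)$, this polynomial is strictly increasing on $[1-\epsilon,1]$. By a change of variables and Scheffé's lemma, its law is continuous in total variation at $(0,0,1)$. Condition on $(\mathcal X,\zeta)$ and apply bounded convergence. ∎

**Lemma 4.** *Let $V>0$ almost surely, with $V^2$ a quadratic polynomial in a Gaussian vector. If $\mathbf EM\ge0$ and $\operatorname{Var}M=o(\mathbf EV^2)$, then*
$$\mathbf E\,\Phi(-M/V)-\mathbf E\,\Phi(-|M|/V)\to0 .$$

*Proof.* Let $M_-=\max(-M,0)$. The difference lies between $0$ and $\mathbf E\min(1,M_-/V)$. Since $\mathbf EM\ge0$, we have $\mathbf EM_-^2\le\operatorname{Var}M$. The small ball inequality gives $\mathbf EV^2/V^2=O_P(1)$. Hence $M_-/V\to0$ in probability. ∎
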